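# SHARP RATES FOR CYCLIC ITERATIONS ON INCONSISTENT FAMILIES OF SPLIT EQUILIBRIUM AND FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic iterations with constant parameters for a finite family of split equilibrium problems and variational inclusions in Hilbert space. Each problem is assumed solvable, but there need be no common solution. One sweep of the iteration is a product of $N$ averaged mappings. For problems of gradient type, which include cyclic projections onto $N$ arbitrary nonempty closed convex sets, we prove that each of the $N$ steps of the sweep converges in norm, even when the iterates are unbounded. The residual after $n$ sweeps is then $O(\Delta(N/n)^{1/2})$, where $\Delta^2$ sums the squared initial distances to the individual solution sets. This is the optimal rate in Bauschke's zero displacement theorem. The residual is $O(RN/n)$ if the sweep has a fixed point at distance $R$. For general monotone problems it is $O(\Delta(N/n)^{1/4})$, and the steps can be unbounded. For firmly nonexpansive factors and $n\ge N\ge3$, all three bounds are sharp up to absolute constants. A viscosity term with suitable weights of order $1/n$ gives residual $O(n^{-1/2})$ and bounded steps in the general case.

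2020 Mathematics Subject Classification. 47H05; 47H09; 47J25; 65K10; 90C25.

Key words and phrases. split equilibrium problems; cyclic projections; inconsistent feasibility; asymptotic regularity; gap vectors; viscosity method.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $Fix(T)$ is the fixed point set of a mapping $T$. Let $C\subset\mathcal H$ be nonempty, closed and convex. The *equilibrium problem* for a bifunction $F$ on $C$ asks for $z\in C$ with $F(z,y)\ge0$ for all $y\in C$. In the *split equilibrium problem* studied by Kazmi and Rizvi [17], a linear image $Az$ must also solve a second equilibrium problem. A *variational inclusion* asks for a zero of $B+M$, where $B$ is inverse strongly monotone and $M$ is maximal monotone. We write $T_r^F$ and $J_{M,\lambda}$ for the resolvents of $F$ and $M$.

In 2024, Deepho [14] treated finite families of these problems by a viscosity scheme built from the mappings

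$$T_r^F\big(I-\gamma A_j^*(I-T_r^{F_j})A_j\big),\qquad J_{M_k,\lambda_k}(I-\lambda_kB_k).\tag{1.1}$$

The convergence theorem stated there assumes a common solution. This assumption is hard to check, and it fails in [14, Example 4.1]. The equilibrium problem of that example has only the solution $1$, while its inclusions have only the solution $0$. One is therefore led to ask what such methods do when the problems are only solvable one at a time.

Keep the parameters constant and visit the problems in cyclic order. One *sweep* is then a product $T=T_N\cdots T_1$ of averaged mappings. It may have no fixed point, in which case $z_n=T^nz_0$ is unbounded. Two questions remain meaningful. How fast does the *residual* $\|z_n-Tz_n\|$ tend to zero? Do the $N$ individual *steps* of the sweep converge?

These questions have mostly been studied for projections $T_i=P_{C_i}$ onto closed convex sets. The steps converge when $T$ has a fixed point; see Gubin, Polyak and Raik [16] and Bauschke, Borwein and Lewis [7]. For two sets they always converge, by a theorem of Bauschke and Borwein [6]. The case $N\ge3$ is harder, since the limit cycles no longer have a variational characterization [4].

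In 2003, Bauschke [5] proved the zero displacement conjecture of [7]: the residual, which is the norm of the *sum* of the steps, always tends to zero. This was extended to firmly nonexpansive mappings in [9]. Kohlenbach [18] obtained a polynomial rate, and Sipoş [22] extended the quantitative analysis to averaged mappings. Alwadani, Bauschke, Revalski and Wang [1] constructed generalized gap vectors for arbitrary sets; see also [2]. To our knowledge, neither the optimal rate nor the convergence of the steps to these vectors was known for $N\ge3$. Recent work on the inconsistent case [10, 19] concerns the boundedness of orbits for special classes of sets.

The rate was also unsettled for intersecting sets. For linear subspaces, numerical range methods give residual $O(1/n)$ and distances $o(n^{-1/2})$ to the individual subspaces; see Badea and Seifert [3], Reich and Zalas [20], and [23] for the dependence on $N$. For three or more convex sets without regularity assumptions, the last-iterate estimates known to us have the orders $n^{-1/2}$ and $n^{-1/4}$, respectively; see [15].

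This paper answers both questions. Call the sweep of *gradient type* if every $I-T_i$ is the gradient of a convex function. This covers projections, proximal mappings, and the factors in (1.1) for minimization problems. Assuming that each problem is solvable, we prove the following.

1. For gradient type, every step converges in norm. The residual is $O(\Delta(N/n)^{1/2})$, and it is $O(RN/n)$ when $Fix(T)\neq\emptyset$ (Theorem 3.1).
2. In general, the residual is $O(\Delta(N/n)^{1/4})$ and the steps are $O(\log n)$ (Theorem 3.2). The steps can be unbounded (Example 4.2).
3. With viscosity and suitable weights, the residual is $O(n^{-1/2})$ and the steps are bounded (Theorem 3.3).
4. For firmly nonexpansive factors and $n\ge N\ge3$, the residual bounds in 1 and 2 are sharp in both $n$ and $N$ (Theorem 3.4).

Here $\Delta$ is defined in Assumption 2.1 and $R=\operatorname{dist}(z_0,Fix(T))$. The main new tool is inequality (3.3). It shows that, for gradient type, the residual decays geometrically until it is comparable to the mean velocity of the orbit over a window of sweeps.

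## 2. Preliminaries

A mapping $G:\mathcal H\to\mathcal H$ is *$\beta$-inverse strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2$ for all $x,y$. Let $T_i=I-G_i$ for $i=1,\dots,N$, let $T=T_N\cdots T_1$, and fix $z_0\in\mathcal H$.

**Assumption 2.1.** Condition (A1) is always in force. The other two are used only where stated.

**(A1)** There is $\nu\in(0,1]$ such that every $G_i$ is $\beta$-inverse strongly monotone with $\beta=(1+\nu)/2$.

**(A2)** The list $T_1,\dots,T_N$ is divided into consecutive blocks, and the product of each block has a fixed point. We let $d_i$ be the distance from $z_0$ to the fixed point set of the block containing $T_i$, and put $\Delta^2=\sum_{i=1}^Nd_i^2$.

**(A3)** $G_i=\nabla\psi_i$ for convex differentiable functions $\psi_i:\mathcal H\to\mathbb R$.

Condition (A1) says that the $T_i$ are averaged, and $\nu=1$ means that they are firmly nonexpansive. In (A2), a block represents one problem of the family.

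We denote the Hilbert norm of $\mathcal H^N$ by $|\cdot|$. For $y\in\mathcal H$ and $u\in\mathcal H^N$, put

$$\mathbf 1y=(y,\dots,y),\qquad(\Lambda u)_i=\sum_{j<i}u_j,\qquad Y=\Big\{u\in\mathcal H^N:\sum_iu_i=0\Big\}.$$

The operator $\Lambda$ is a sum of $N-1$ shifts, and $2\langle\Lambda u,u\rangle=\|\sum_iu_i\|^2-|u|^2$. Hence

$$\|\Lambda\|\le N-1,\qquad\langle\Lambda u,u\rangle=-\tfrac12|u|^2\quad(u\in Y).\tag{2.1}$$

For a sweep started at $z$, the $i$-th input is $x_i(z)=T_{i-1}\cdots T_1z$, and the $i$-th step is $g_i(z)=G_ix_i(z)$. These form vectors $x(z),g(z)\in\mathcal H^N$ with

$$x(z)=\mathbf 1z-\Lambda g(z),\qquad z-Tz=\sum_ig_i(z).\tag{2.2}$$

Under (A3) we put $\Psi(x)=\sum_i\psi_i(x_i)$, so that $g(z)=\nabla\Psi(x(z))$.

**Lemma 2.2.** [8, Theorem 18.15] *Let $\Psi$ be a convex differentiable function on a Hilbert space, with $\beta$-inverse strongly monotone gradient. Then $\Psi^*-\frac\beta2|\cdot|^2$ is convex, where $\Psi^*$ is the Fenchel conjugate. Moreover, for all $x,x'$,*

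$$\Psi(x')\ge\Psi(x)+\langle\nabla\Psi(x),x'-x\rangle+\tfrac\beta2|\nabla\Psi(x')-\nabla\Psi(x)|^2,\qquad\Psi(x)\ge\inf\Psi+\tfrac\beta2|\nabla\Psi(x)|^2.$$

**Lemma 2.3.** *For all $z,z'\in\mathcal H$,*

$$\|Tz-Tz'\|^2+\nu|g(z)-g(z')|^2\le\|z-z'\|^2.\tag{2.3}$$

*If $u\in Y$, $y\in\mathcal H$, $\hat y=\mathbf 1y-\Lambda u$ and $w=g(z)-u$, then*

$$\|Tz-y\|^2=\|z-y\|^2-2\langle w,x(z)-\hat y\rangle+|w|^2.\tag{2.4}$$

*Proof.* By (A1), $\|T_ix-T_ix'\|^2+\nu\|G_ix-G_ix'\|^2\le\|x-x'\|^2$. Adding these inequalities along the sweep gives (2.3).

For (2.4), put $e_0=z-y$ and $e_i=e_{i-1}-w_i$. Then $e_{i-1}=x_i(z)-\hat y_i$ and $e_N=Tz-y$. Add the identities $\|e_i\|^2=\|e_{i-1}\|^2-2\langle w_i,e_{i-1}\rangle+\|w_i\|^2$. □

**Lemma 2.4.** *Assume* (A2). *There is $u\in Y$ such that, for all $z$,*

$$\|Tz-z_0\|^2\le\|z-z_0\|^2+\Delta^2/\nu,\tag{2.5}$$

$$\|Tz-z_0\|^2+\tfrac\nu2|g(z)-u|^2\le\|z-z_0\|^2+2\Delta^2/\nu.\tag{2.6}$$

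*If* (A3) *also holds, then $\sum_i\psi_i$ is bounded below on $\mathcal H$.*

*Proof.* Run each block from its fixed point nearest to $z_0$. Let $p_i$ be the resulting input of $T_i$, and let $u_i=G_ip_i$. The $u_i$ sum to zero over each block. Thus $u\in Y$, and $\hat y=\mathbf 1z_0-\Lambda u$ satisfies $\|p_i-\hat y_i\|=d_i$.

For $w=g(z)-u$, condition (A1) gives $\langle w,x(z)-p\rangle\ge\beta|w|^2$. By (2.4),

$$\|Tz-z_0\|^2\le\|z-z_0\|^2-\nu|w|^2+2\Delta|w|,$$

which implies (2.5) and (2.6). Under (A3),

$$\sum_i\psi_i(y)\ge\sum_i\big(\psi_i(p_i)+\langle u_i,y-p_i\rangle\big),$$

and the right side does not depend on $y$. □

The next lemma identifies the limit of the steps. The dual construction of $g^*$ follows that of the generalized gap vectors in [1, 2].

**Lemma 2.5.** *Assume* (A3) *and that $\sum_i\psi_i$ is bounded below. Put $\Psi_u=\Psi-\langle u,\cdot\rangle$. There is exactly one $u=g^*\in Y$ such that*

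$$\inf_{y\in\mathcal H}\Psi_u(\mathbf 1y-\Lambda u)=\inf_{\mathcal H^N}\Psi_u.\tag{2.7}$$

*In particular, $g^*=0$ if and only if $\inf\sum_i\psi_i=\sum_i\inf\psi_i$. For every $\eta>0$ there is $y\in\mathcal H$ with*

$$\|Tz-y\|^2+\tfrac\nu2|g(z)-g^*|^2\le\|z-y\|^2+\eta\qquad\text{for all }z\in\mathcal H.\tag{2.8}$$

*Proof.* The function $\Phi(x)=\inf_y\Psi(x+\mathbf 1y)$ is convex, is majorized by $\Psi$, and is finite at $0$. It is therefore finite and continuous, so $\Phi=\Phi^{**}$. Its conjugate equals $\Psi^*$ on $Y$ and $+\infty$ elsewhere. Thus $\Theta=\Psi^*|_Y$ is proper and lower semicontinuous.

For $u\in Y$, equation (2.7) reads $\Phi(-\Lambda u)+\Phi^*(u)=\langle u,-\Lambda u\rangle$. This is equivalent to the following inclusion in the Hilbert space $Y$:

$$0\in\partial\Theta(u)+P_Y\Lambda u=\partial\big(\Theta-\tfrac\beta2|\cdot|^2\big)(u)+(\beta I+P_Y\Lambda)u.$$

The first operator on the right is maximal monotone by Lemma 2.2. The second is bounded and linear, and by (2.1) it is strongly monotone with constant $\nu/2$. Their sum is maximal monotone and strongly monotone, so it has exactly one zero [8].

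Put $\eta'=\nu\eta/6$. By (2.7), we can choose $y$ such that $\hat y=\mathbf 1y-\Lambda g^*$ satisfies $\Psi_{g^*}(\hat y)\le\inf\Psi_{g^*}+\eta'$. Let

$$\hat w=\nabla\Psi_{g^*}(\hat y),\qquad w=\nabla\Psi_{g^*}(x(z))=g(z)-g^*.$$

Lemma 2.2, applied to $\Psi_{g^*}$, gives $\beta|\hat w|^2\le2\eta'$ and

$$\langle w,x(z)-\hat y\rangle\ge\tfrac\beta2|w|^2-\eta'+\tfrac\beta2|w-\hat w|^2\ge\beta|w|^2-\beta|w||\hat w|-\eta'.$$

Substituting in (2.4) and using $\beta\le1$, we obtain

$$\|Tz-y\|^2-\|z-y\|^2\le-\nu|w|^2+2\beta|w||\hat w|+2\eta'\le-\tfrac\nu2|w|^2+\frac{4\eta'}\nu+2\eta'.$$

This proves (2.8). □

## 3. Main Results

For $z_n=T^nz_0$, write

$$v_n=z_n-z_{n+1},\qquad h_n=\|v_n\|,\qquad g^n=g(z_n),\qquad\delta^n=g^{n+1}-g^n,\qquad a_m=\frac{\|z_m-z_0\|}m.$$

By (2.3), the residual $h_n$ is nonincreasing. For $t=s+m$ with $s\ge0$ and $m\ge1$, relations (2.2) and (2.3) give

$$\nu\sum_{k=s}^{t-1}|\delta^k|^2\le h_s^2-h_t^2,\qquad\|v_{k+1}-v_k\|^2\le N|\delta^k|^2,\qquad\|z_s-z_t\|\le ma_m.\tag{3.1}$$

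We also fix $\theta=\nu/(3N)$ and $q=\lceil5N/\nu\rceil$, so that

$$q\le6N/\nu,\qquad e^{-q\theta}\le\tfrac14.\tag{3.2}$$

**Theorem 3.1.** *Assume* (A1) *and* (A3).

(i) *If $\sum_i\psi_i$ is bounded below, in particular if* (A2) *holds, then $g^n\to g^*$ in norm and $h_n=o(n^{-1/2})$. The limit $g^*$, given by Lemma 2.5, does not depend on $z_0$.*

(ii) *If* (A2) *holds, then for all $n\ge1$,*

$$h_n\le\frac{8\Delta}\nu\sqrt{\frac Nn}.$$

(iii) *If $Fix(T)\ne\emptyset$ and $R=\operatorname{dist}(z_0,Fix(T))$, then for all $n\ge1$,*

$$h_n\le\frac{72R}\nu\cdot\frac Nn,\qquad|g^n-g^*|\le\frac{12R}\nu\sqrt{\frac Nn}.$$

*In this case also $|g^n-g^*|=o(n^{-1/2})$.*

*Proof.* **Step 1.** We show that, for all $s\ge0$ and $m\ge1$,

$$h_{s+m}\le(1-\theta)h_s+\theta a_m.\tag{3.3}$$

Let $t=s+m$, $x^k=x(z_k)$ and $E=h_s^2-h_t^2$. Since $g^k=\nabla\Psi(x^k)$, convexity gives

$$\sum_{k=s}^{t-1}\langle g^{k+1},x^k-x^{k+1}\rangle\le\Psi(x^s)-\Psi(x^t)\le\langle g^s,x^s-x^t\rangle.$$

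For a single function, this is the comparison familiar from the theory of gradient flows [11]. We discard the function values and keep only

$$\sum_{k=s}^{t-1}\langle g^{k+1}-g^s,\;x^k-x^{k+1}\rangle\le0.$$

By (2.2), $x^k-x^{k+1}=\mathbf 1v_k+\Lambda\delta^k$ and $\langle g^j,\mathbf 1v_k\rangle=\langle v_j,v_k\rangle$. Also $g^{k+1}-g^s=\sum_{j=s}^k\delta^j$. Therefore

$$\sum_{k=s}^{t-1}\langle v_{k+1},v_k\rangle\le\langle v_s,z_s-z_t\rangle-\sum_{s\le j\le k<t}\langle\delta^j,\Lambda\delta^k\rangle.\tag{3.4}$$

By (2.1), (3.1) and the Cauchy–Schwarz inequality, the last sum has absolute value at most

$$(N-1)\Big(\sum_{k=s}^{t-1}|\delta^k|\Big)^2\le\frac{(N-1)mE}\nu.$$

Next, $\langle v_s,z_s-z_t\rangle\le mh_sa_m$. Finally, for $s\le k<t$,

$$\langle v_{k+1},v_k\rangle=\tfrac12\big(h_k^2+h_{k+1}^2-\|v_{k+1}-v_k\|^2\big)\ge h_t^2-\tfrac N2|\delta^k|^2.$$

Insert these three estimates in (3.4) and divide by $m$. Since $\nu\le1$, we get

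$$h_t^2\le h_sa_m+\Big(\frac{3N}2-1\Big)\frac E\nu\le h_sa_m+\Big(\frac1{2\theta}-1\Big)(h_s^2-h_t^2).$$

Rearranging gives

$$h_t^2\le h_s^2-2\theta h_s(h_s-a_m)\le\big(h_s-\theta(h_s-a_m)\big)^2,$$

which is (3.3).

**Step 2.** We prove the explicit bounds on $h_n$.

Put $n_0=0$ and $n_j=n_{j-1}+q2^j$. Apply (3.3) $q$ times with $m=2^j$. By (3.2),

$$h_{n_j}\le a+\tfrac14\max\{h_{n_{j-1}}-a,\,0\}\qquad\text{whenever }a\ge a_{2^j}.\tag{3.5}$$

Suppose that $a_m\le Km^{-\kappa}$ for all $m\geq 1$, where $0<\kappa\le1$. We claim that $h_{n_j}\le\frac32K2^{-j\kappa}$. This holds for $j=0$, because $h_0=a_1$. If it holds for $j-1$, then $h_{n_{j-1}}\le3a$ for $a=K2^{-j\kappa}$, and (3.5) gives it for $j$.

If $n_j\le n<n_{j+1}$, then $n<4q2^j\le24N2^j/\nu$. Hence

$$h_n\le\tfrac32K\Big(\frac{24N}{\nu n}\Big)^\kappa\qquad(n\ge1).$$

Under (A2), inequality (2.5) allows $K=\Delta/\sqrt\nu$ and $\kappa=\frac12$. This proves (ii). If $Fix(T)\neq\emptyset$, then $\|z_m-z_0\|\le2R$. Taking $K=2R$ and $\kappa=1$ proves the first bound in (iii).

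**Step 3.** We prove (i).

Let $\eta>0$, and take $y$ as in (2.8). Then $\|z_m-y\|^2\le\|z_0-y\|^2+m\eta$. Since $\eta$ is arbitrary, $\|z_m\|=o(\sqrt m)$, and so $a_m=o(m^{-1/2})$. By (3.5),

$$2^{j/2}h_{n_j}\le\frac{\sqrt2}4\,2^{(j-1)/2}h_{n_{j-1}}+2^{j/2}a_{2^j}.$$

It follows that $2^{j/2}h_{n_j}\to0$, and monotonicity gives $h_n=o(n^{-1/2})$. Using (2.8) again,

$$\tfrac\nu2|g^n-g^*|^2\le\|z_n-y\|^2-\|Tz_n-y\|^2+\eta\le2\|z_n-Tz_n\|\,\|z_n-y\|+\eta.\tag{3.6}$$

The product on the right tends to zero. Since $\eta$ is arbitrary, $g^n\to g^*$.

**Step 4.** We complete the proof of (iii).

Here (A2) holds with a single block. Let $p$ be the fixed point nearest to $z_0$. Part (i), applied to the orbit of $p$, shows that $g(p)=g^*$. By (2.3),

$$\nu|g^n-g^*|^2\le\|z_n-p\|^2-\|z_{n+1}-p\|^2\le2Rh_n.$$

This gives the second bound in (iii), and also $\sum_k|g^k-g^*|^2<\infty$.

Fix $\eta\in(0,\frac12)$ and let $\ell=\lceil\eta n\rceil$. For $n-\ell<k\le n$, inequality (3.1) gives $|g^n-g^k|^2\le\ell h_{n-\ell}^2/\nu$. Averaging over these $k$, we get

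$$n|g^n-g^*|^2\le\frac{2n}\ell\sum_{k>n-\ell}|g^k-g^*|^2+\frac{2n\ell}\nu h_{n-\ell}^2.$$

The first term tends to zero. Since $h_n=O(1/n)$, the upper limit of the second is at most $\eta$ times a constant independent of $\eta$. Letting $\eta\to0$ completes the proof. □

Without the gradient structure, both conclusions change.

**Theorem 3.2.** *Assume* (A1) *and* (A2), *and let $u$ be as in Lemma 2.4. Then for all $n\ge1$,*

$$h_n\le\frac{5\Delta}{\nu^{3/4}}\Big(\frac Nn\Big)^{1/4},\qquad|g^n-u|\le\frac\Delta\nu\,(4+\log_2n).$$

*Proof.* **Step 1.** We bound the residual.

Let $t=s+m$ and $E=h_s^2-h_t^2$. We have $mv_t=z_s-z_t+\sum_{k=s}^{t-1}(v_t-v_k)$, and (3.1) gives $\|v_t-v_k\|^2\le NmE/\nu$. Thus

$$h_t^2\le2a_m^2+\frac{2Nm}\nu E\le2a_m^2+\Big(\frac m\theta-1\Big)E,$$

that is,

$$h_{s+m}^2\le\Big(1-\frac\theta m\Big)h_s^2+\frac\theta m\,2a_m^2.$$

Now put $n_0=0$, $n_j=n_{j-1}+q4^j$ and $b_j=2\Delta^2/(\nu2^j)$. By (2.5), $2a_{2^j}^2\le b_j$. Apply the last inequality $q2^j$ times with $m=2^j$. By (3.2),

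$$h_{n_j}^2\le b_j+\tfrac14\max\{h_{n_{j-1}}^2-b_j,\,0\}.$$

Induction gives $h_{n_j}^2\le\frac32b_j$. If $n_j\le n<n_{j+1}$, then $n<\frac{16}3q4^j\le32N4^j/\nu$. Hence

$$h_n^2\le\frac{3\Delta^2}\nu\Big(\frac{32N}{\nu n}\Big)^{1/2},$$

which implies the first bound.

**Step 2.** We bound the steps.

Apply (2.3) to the pairs $(z_k,z_{k+m})$ and use (2.5). This gives

$$\sum_{k\ge0}|g^{k+m}-g^k|^2\le\frac{\|z_m-z_0\|^2}\nu\le\frac{m\Delta^2}{\nu^2}.$$

Fix $n\ge1$ and let $\bar g_m=\frac1m\sum_{k=n}^{n+m-1}g^k$. By the Cauchy–Schwarz inequality,

$$|\bar g_{2m}-\bar g_m|=\frac1{2m}\Big|\sum_{k=n}^{n+m-1}(g^{k+m}-g^k)\Big|\le\frac\Delta{2\nu}.$$

Take $m=2^J$ with $J=\lceil\log_2n\rceil$. Summing (2.6) along the orbit gives

$$|\bar g_m-u|^2\le\frac1m\sum_{k<2m}|g^k-u|^2\le\frac{8\Delta^2}{\nu^2}.$$

Since $\bar g_1=g^n$, we conclude that $|g^n-u|\le(3+J/2)\Delta/\nu$. □

A viscosity term restores the order $n^{-1/2}$ and keeps the steps bounded.

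**Theorem 3.3.** *Assume* (A1) *and* (A2). *Let $f:\mathcal H\to\mathcal H$ be a contraction with constant $\alpha\in[0,1)$, and let $c=1/(1-\alpha)$. Define $\bar z_0=z_0$ and*

$$\bar z_{n+1}=\epsilon_nf(\bar z_n)+(1-\epsilon_n)T\bar z_n,\qquad\epsilon_n=\frac c{n+c}.\tag{3.7}$$

*Put $\Gamma^2=c^2\|f(z_0)-z_0\|^2+\Delta^2/\nu$. Then*

$$\|\bar z_n-T\bar z_n\|\le\frac{6c\,\Gamma}{\sqrt{n+1}}\qquad(n\ge0),$$

*and $\{g(\bar z_n)\}$ is bounded. If* (A3) *also holds, then $g(\bar z_n)\to g^*$ in norm.*

*Proof.* Suppose that $y\in\mathcal H$ and $L\ge0$ satisfy $\|Tz-y\|^2\le\|z-y\|^2+L$ for all $z$. Put $b=\max\{\|z_0-y\|,\,c\|f(y)-y\|\}$. Then $\|f(z)-y\|\le\max\{\|z-y\|,b\}$, and induction gives

$$\|\bar z_n-y\|^2\le b^2+nL.\tag{3.8}$$

By (2.5) we may take $y=z_0$ and $L=\Delta^2/\nu$. Thus $\bar z_n$, $f(\bar z_n)$ and $T\bar z_n$ all lie within $\Gamma\sqrt{n+1}$ of $z_0$.

We use the standard recursion for $s_n=\|\bar z_{n+1}-\bar z_n\|$ (compare Sabach and Shtern [21]). Subtracting consecutive instances of (3.7) gives

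$$s_{n+1}\le\big(1-(1-\alpha)\epsilon_{n+1}\big)s_n+2\Gamma(\epsilon_n-\epsilon_{n+1})\sqrt{n+1}.$$

Therefore $(n+1+c)s_{n+1}\le(n+c)s_n+2c\Gamma/\sqrt{n+1}$. Since $cs_0\le\Gamma$, summation yields $(n+c)s_n\le4c\Gamma\sqrt{n+1}$. The residual bound follows from

$$\|\bar z_n-T\bar z_n\|\le s_n+2\epsilon_n\Gamma\sqrt{n+1}.$$

By (2.6),

$$\tfrac\nu2|g(\bar z_n)-u|^2\le2\|\bar z_n-T\bar z_n\|\,\|\bar z_n-z_0\|+\frac{2\Delta^2}\nu\le12c\Gamma^2+\frac{2\Delta^2}\nu,$$

so the steps are bounded.

Under (A3), inequality (2.8) allows arbitrarily small $L$ in (3.8). Hence $\|\bar z_n\|=o(\sqrt n)$. Estimate (3.6), with $\bar z_n$ in place of $z_n$, now gives $g(\bar z_n)\to g^*$. □

We next show that the bounds on $h_n$ are optimal. In all three cases below, $\nu=1$ and each block consists of one mapping.

**Theorem 3.4.** *Let $n\ge N\ge3$.*

(i) *There are projections onto $N$ closed affine subspaces of a Hilbert space, and a point $z_0$, with $\Delta=1$ and $h_n\ge\frac1{120}(N/n)^{1/2}$.*

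(ii) *There are $N$ affine firmly nonexpansive mappings of a Hilbert space, each with a fixed point, and a point $z_0$, with $\Delta=1$ and $h_n\ge\frac1{40}(N/n)^{1/4}$.*

(iii) *There are projections onto $N$ linear subspaces of $\mathbb R^4$, and a point $z_0$, with $R=1$ and $h_n\ge\frac1{60}N/n$.*

*Proof.* **Step 1.** We analyze a model recursion.

Let $\rho(t)=4\min\{t,1-t\}$. Regard the complex space $\mathcal E=L^2([0,1],\rho\,dt)$ as a real Hilbert space, and let $e$ be the constant function $1$. Take an integer $M\ge1$ and a complex number $\zeta\ne0$ with $|1-\zeta|\le1$. Let $U$ be multiplication by $(1-t\zeta)^M$, so that $\|U\|\le1$. Put $\kappa=M|\zeta|/40$, and consider

$$y_0=0,\qquad y_{k+1}=Uy_k+\big(\sqrt\kappa-\kappa\langle Uy_k,e\rangle\big)e.\tag{3.9}$$

We claim that

$$\min_{0\le t\le1}|1-t\zeta|^{Mn}\ge\tfrac12\quad\Longrightarrow\quad\|y_{n+1}-y_n\|\ge\tfrac14\sqrt\kappa.\tag{3.10}$$

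For every polynomial $P$, we have $\int_0^1P''\rho\,dt=4P(0)-8P(\frac12)+4P(1)$. Hence

$$\Big|\int_0^1(1-t\zeta)^m\rho\,dt\Big|\le\min\Big\{1,\frac{16}{m^2|\zeta|^2}\Big\}.$$

Comparison with an integral gives

$$\kappa\sum_{k\ge1}|\langle U^ke,e\rangle|\le\frac{8\kappa}{M|\zeta|}=\frac15.$$

Put $c_k=\kappa\langle U(y_{k+1}-y_k),e\rangle$. By (3.9),

$$y_{k+1}-y_k=\sqrt\kappa\,U^ke-\sum_{j<k}c_jU^{k-1-j}e.\tag{3.11}$$

Substitute (3.11) in the definition of $c_k$ and sum over $k<n$. This gives

$$\sum_{k<n}|c_k|\le\frac15\Big(\sqrt\kappa+\sum_{k<n}|c_k|\Big),$$

so $\sum_{k<n}|c_k|\le\sqrt\kappa/4$. Now (3.11) with $k=n$ proves (3.10).

**Step 2.** We prove (i).

Let $M=N-1$, $\omega=\exp(2\pi\sqrt{-1}/M)$, $\tau=M/(60n)$ and $\zeta=\tau(1-\bar\omega)$. Then

$$4\tau\le M|\zeta|\le2\pi\tau,\qquad|1-t\zeta|^2=1-\tau t(1-\tau t)|1-\omega|^2\ge1-\frac{4\pi^2\tau}{M^2}.\tag{3.12}$$

Bernoulli's inequality gives $|1-t\zeta|^{2Mn}\ge1-4\pi^2/60>\frac14$, so (3.10) applies. Also $N/(900n)\le\kappa<1$.

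In $\mathcal H=\mathcal E\oplus\mathcal E\oplus\mathbb R$, let $e'=(0,0,1)$ and define isometries $V_i:\mathcal E\to\mathcal H$ by

$$V_iy=\big(\sqrt{1-\tau t}\;y,\ \sqrt{\tau t}\;\omega^iy,\ 0\big).$$

Then $V_M=V_0$, and $V_i^*V_{i-1}$ is multiplication by $1-t\zeta$. Let $C_i=V_i\mathcal E$ for $1\le i\le M$, and let

$$C_N=\big\{z:\langle z,\ \sqrt\kappa\,V_0e+\sqrt{1-\kappa}\,e'\rangle=1\big\}.$$

For $z_0=0$ we have $\Delta=1$. The first $M$ projections send $V_0y+se'$ to $V_0Uy$. Consequently $z_k\in V_0y_k+\mathbb Re'$, with $y_k$ given by (3.9). Thus $h_n\ge\sqrt\kappa/4\ge\frac1{120}(N/n)^{1/2}$.

**Step 3.** We prove (ii).

Let $M=N-1$, and choose $\zeta$ with $\operatorname{Re}\zeta=|\zeta|^2=1/(4Mn)$. Then $\kappa=\frac1{80}\sqrt{M/n}<1$. On $\mathcal E\oplus\mathbb R$, put

$$T_i(y,s)=\big((1-t\zeta)y,\,0\big)\qquad(1\le i\le M).$$

These mappings are firmly nonexpansive because $|1-2t\zeta|\le1$. Let $T_N$ be the projection onto the hyperplane $\sqrt\kappa\langle y,e\rangle+\sqrt{1-\kappa}\,s=1$, and let $z_0=0$.

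Then $\Delta=1$, and the first component of $z_k$ is $y_k$. Since $|1-t\zeta|^{2Mn}\ge(1-|\zeta|^2)^{Mn}\ge\frac34$, implication (3.10) gives $h_n\ge\sqrt\kappa/4\ge\frac1{40}(N/n)^{1/4}$.

**Step 4.** We prove (iii).

Define $\omega,\tau,\zeta$ as in Step 2, but with $M=N$. In $\mathbb C^2=\mathbb R^4$, let $C_i$ be the complex line through $(\sqrt{1-\tau},\sqrt\tau\,\omega^i)$; compare the numerical range analysis in [23]. Let $z_0=(\sqrt{1-\tau},\sqrt\tau)$. Then $Fix(T)=\{0\}$, $R=1$ and $z_k=(1-\zeta)^{Nk}z_0$.

By (3.12), the number $\xi=N|\zeta|$ lies in $[4\tau,\pi/30]$, and $|1-\zeta|^{Nn}\ge\frac12$. Therefore

$$h_n\ge\tfrac12\big|1-(1-\zeta)^N\big|\ge\tfrac12\big(\xi-(e^\xi-1-\xi)\big)\ge\frac\xi4\ge\frac N{60n}.\qquad\square$$

**Corollary 3.5.** *Let $C_1,\dots,C_N\subset\mathcal H$ be arbitrary nonempty closed convex sets, and let $z_{n+1}=P_{C_N}\cdots P_{C_1}z_n$.*

(i) *For each $i$, the step $P_{C_{i-1}}\cdots P_{C_1}z_n-P_{C_i}\cdots P_{C_1}z_n$ converges in norm. The limits do not depend on $z_0$, and their sum is zero.*

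(ii) *We have $\|z_{n+1}-z_n\|=o(n^{-1/2})$ and, for $n\geq 1$,*

$$\|z_{n+1}-z_n\|\le8\Big(\frac Nn\sum_{i=1}^N\operatorname{dist}(z_0,C_i)^2\Big)^{1/2}.$$

(iii) *We have $\max_i\operatorname{dist}(z_n,C_i)\to0$ if and only if $\inf_{y\in\mathcal H}\max_i\operatorname{dist}(y,C_i)=0$.*

(iv) *If the sets have a common point within distance $R$ of $z_0$, then $\max_i\operatorname{dist}(z_n,C_i)=o(n^{-1/2})$ and, for $n\geq 1$,*

$$\|z_{n+1}-z_n\|\le\frac{72NR}n,\qquad\max_i\operatorname{dist}(z_n,C_i)\le\frac{12NR}{\sqrt n}.$$

*Proof.* Conditions (A1)–(A3) hold with $\nu=1$ and $\psi_i=\frac12\operatorname{dist}(\cdot,C_i)^2$. Apply Theorem 3.1, the criterion for $g^*=0$ in Lemma 2.5, and the estimate $\operatorname{dist}(z_n,C_i)\le\sum_{j\le i}\|g_j^n\|\le\sqrt N\,|g^n|$. □

For the next corollary, all bifunctions are assumed to vanish on the diagonal and to be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second.

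**Corollary 3.6.** *Let $F$ and $F_j$, $1\le j\le N_1$, be bifunctions on nonempty closed convex subsets of Hilbert spaces $\mathcal H$ and $\mathcal H_j$. Let $A_j:\mathcal H\to\mathcal H_j$ be nonzero bounded linear operators. For $1\le k\le N_2$, let $B_k:\mathcal H\to\mathcal H$ be $\alpha_k$-inverse strongly monotone and let $M_k$ be maximal monotone. Fix*

$$r>0,\qquad0<\gamma<\min_j2/\|A_j\|^2,\qquad0<\lambda_k<2\alpha_k.$$

*Let $T$ be the product of the mappings* (1.1) *in any fixed order. Suppose that each split equilibrium problem and each inclusion has a solution.*

*Then Theorems 3.2 and 3.3 apply with $N=2(N_1+N_2)$, and $\Delta^2$ is at most twice the sum of the squared distances from $z_0$ to the $N_1+N_2$ solution sets. Theorem 3.1 also applies if every bifunction has the form $\varphi(y)-\varphi(x)$, every $B_k$ is the gradient of a convex function, and every $M_k$ is a convex subdifferential.*

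*Proof.* All resolvents are firmly nonexpansive [8, 13]. It follows that $\gamma A_j^*(I-T_r^{F_j})A_j$ is $1/(\gamma\|A_j\|^2)$-inverse strongly monotone. The mapping $\lambda_kB_k$ is $\alpha_k/\lambda_k$-inverse strongly monotone. All these constants exceed $\frac12$, so (A1) holds. Each mapping in (1.1) is a block of two factors and fixes the solutions of its own problem. This gives (A2).

Under the additional hypotheses, each resolvent $J$ is a proximal mapping, so $I-J$ is the gradient of a convex Moreau envelope [8, 12]. If $\chi_j$ is the envelope for $T_r^{F_j}$, then $\gamma A_j^*(I-T_r^{F_j})A_j=\nabla(\gamma\chi_j\circ A_j)$. Thus (A3) holds. □

## 4. Numerical Illustration

Both examples have the same form. We take a linear isometry $W$ and a unit vector $e$. We let $T_1=(I+W)/2$, let $T_2$ be the projection onto $\{z:\langle z,e\rangle=1\}$, and start from $z_0=0$. Then $T_1$ is a forward step for $B=I-W$, and $T_2$ is the resolvent of the zero bifunction on a hyperplane. Conditions (A1) and (A2) hold with $\nu=\Delta=1$.

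**Example 4.1.** *One instance attains the order $n^{-1/4}$ of Theorem 3.2 and the order $n^{-1/2}$ of Theorem 3.3.*

Let $W$ be the right shift on $\ell^2(\{0,1,\dots\})$, and let $e$ be the first basis vector. Let $X_m$ and $X_m'$ be independent binomial variables with parameters $(m,\frac12)$, and put $b_m=\binom{2m}m4^{-m}\sim(\pi m)^{-1/2}$.

By induction, the $j$-th coordinate of $z_{m+1}$ is $\mathbb P(X_m\ge j)$. Since $\mathbb E|X_m-X_m'|=mb_m$, we obtain

$$h_{m+1}^2=\frac14\sum_j\mathbb P(X_m=j)^2=\frac{b_m}4,\qquad\|z_{m+1}\|^2=1+\mathbb E\min\{X_m,X_m'\}=1+\frac m2(1-b_m).$$

Take $f\equiv0$ and $c=1$ in (3.7). As $T$ is affine, $\bar z_n=\frac1n\sum_{k<n}z_k$, and so $\|\bar z_n-T\bar z_n\|=\|z_n\|/n$. Hence

$$h_n\sim\tfrac12(\pi n)^{-1/4},\qquad\|\bar z_n-T\bar z_n\|\sim(2n)^{-1/2}.$$

**Table 1.** Residuals in Example 4.1, evaluated from the exact formulas.

| $n$ | without viscosity | with viscosity |
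|---:|---:|---:|
| 2 | 0.3536 | 0.5590 |
| 11 | 0.2099 | 0.2057 |
| 101 | 0.1187 | 0.0687 |
| 1001 | 0.0668 | 0.0222 |
| 10001 | 0.0376 | 0.0071 |

**Example 4.2.** *Without* (A3), *the steps can be unbounded, and the logarithm in Theorem 3.2 has the correct order.*

Let $\phi$ be analytic in the unit disc and continuous on its closure. Assume that it has real Taylor coefficients, that $\phi(0)=0$, and that $|\phi|\le\frac12$. Let $\mu$ be the probability measure on the circle with density $\operatorname{Re}\frac{1+\phi}{1-\phi}$ with respect to normalized arc length.

Take $\mathcal H=L^2(\mu)$, regarded as a real space. Let $W$ be multiplication by the variable, and let $e=1$. Comparing Fourier coefficients gives

$$\sum_{k\ge0}\langle W^ke,e\rangle\zeta^k=\frac1{1-\phi(\zeta)}.$$

Write $z_{n+1}=T_1z_n+c_ne$, so that $\|g_2^n\|=|c_n|$. Since $\langle z_{n+1},e\rangle=1$, we have $\sum_{k\le n}c_k\langle T_1^{n-k}e,e\rangle=1$. With $\zeta=s/(2-s)$, it follows that

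$$\sum_{k\ge0}\langle T_1^ke,e\rangle s^k=\frac2{(2-s)(1-\phi(\zeta))},\qquad\sum_{n\ge0}c_ns^n=\frac{1-\phi(\zeta)}{1-\zeta}.$$

Let $S_k(\phi)$ be the sum of the Taylor coefficients of $\phi$ up to degree $k$. For $k\ge1$, the coefficient of $s^n$ in $\zeta^k$ is $2^{-n}\binom{n-1}{k-1}$. Therefore

$$c_n=\tfrac12\big(1-\mathbb E\,S_{1+X_{n-1}}(\phi)\big)\qquad(n\ge1).\tag{4.1}$$

We now use the polynomials from Fejér's classical example of a divergent Fourier series,

$$Q_M(\zeta)=\zeta^{M+1}\sum_{j=1}^M\frac{\zeta^{-j}-\zeta^j}j.$$

They satisfy $|Q_M|\le9$ on the disc, because $|\sum_{j\le M}\sin(jx)/j|\le1+\pi$. Their partial sums are nonnegative, and

$$S_k(Q_M)\ge\sum_{|k-M-1|<j\le M}\frac1j\ge\log\frac{M+1}{1+|k-M-1|}.$$

Since $\mathbb E|X_{2M}-M|\le\sqrt{M/2}$, Jensen's inequality gives

$$\mathbb E\,S_{1+X_{2M}}(Q_M)\ge\tfrac12\log\frac{M+1}2.$$

For $\phi=Q_M/18$ and $n=2M+1$, formula (4.1) yields

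$$|c_n|\ge\frac1{72}\log\frac{n+1}4-\frac12.$$

For the single function $\phi=\frac1{18}\sum_{j\ge1}2^{-j}Q_{M_j}$ with $M_j=2^{4^j}$, it yields $c_{2M_j+1}\to-\infty$. In this last case both steps are unbounded, although their sum tends to zero.

## 5. Conclusion

For a family of separately solvable problems, the behaviour of the cyclic iteration depends on whether the problems are of gradient type. If they are, every step converges in norm and the worst-case residual has order $(N/n)^{1/2}$. For general monotone problems the order is $(N/n)^{1/4}$ and the steps may be unbounded, while the viscosity scheme (3.7) gives residual $O(n^{-1/2})$ and bounded steps. These results require constant parameters, a fixed cyclic order and averaged factors. They do not cover the varying parameters or the endpoint $\lambda_k=2\alpha_k$ admitted in [14].
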